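# The Exact Regret Constant of Decentralized Bandits with Common Arm States and Unobservable Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ players, with identities and a common clock, who choose among $N>M$ arms. Each player observes the state of the arm it selects, and players on the same arm observe the same state. Collisions are not observed, so no player can signal to another. We determine the smallest leading constant of the logarithmic system regret. One deterministic policy attains it at every regular instance, that is, whenever the $M+1$ largest means are distinct and a standard continuity condition holds. The result covers every known, weakly closed reward family with nonnegative means and a uniformly bounded central moment of some order $p>1$, including heavy-tailed families. The constant is explicit and is at most $1+\frac12+\dots+\frac1{\min\{M,N-M\}}$ times the centralized constant. This factor is sharp, whereas a factor of $M$ had been regarded as optimal. Under the same conditions, we find the exact constant when all players must earn the same average reward and when players communicate within teams. Common observations matter: with independent observations, two players and three Bernoulli arms, no policy is optimal at all regular instances.

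## I. Introduction

### A. Decentralized Multi-Armed Bandit

The regret of the classic multi-armed bandit (MAB) is understood down to the constant in front of $\log T$. Lai and Robbins [1] found this constant for one player. Anantharam, Varaiya and Walrand [2] found it for a controller that plays $M$ arms at a time.

Liu and Zhao [3] replaced the controller with $M$ players who learn separately and may collide. They proved that the regret remains logarithmic, and they gave evidence that the constant increases. Vakili, Liu and Zhao [4] then showed that a deterministic sequencing of exploration and exploitation (DSEE) accommodates heavy-tailed rewards and unobservable collisions. Their logarithmic bound needs a known gap between means, and they noted that the generality of DSEE comes with an inferior leading constant.

We determine the best constant for players who cannot signal at all. As in [3], a player always sees the state of its chosen arm. As in [4], it never learns whether it has collided. An example is a set of radios that sense channel occupancy and receive no acknowledgments. We do not treat the other observation model of [4], in which a collision alters what a player sees.

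### B. Deterministic Sequencing with Common Exploration

Since information cannot be passed on, it may seem that every player has to repeat the work of the centralized controller. This is not so. The player on the $r$th best arm only needs to know that its arm is among the best $M$. Good arms can be sampled at no cost by rotating the players over them. Once their means are known, the $r$th best arm can lose its place only if $M+1-r$ bad arms have all been underestimated. Evidence against this event can be pooled across arms, which divides the cost of exploration by at least $M+1-r$.

The difficulty is to decide who sits where. If seats follow the ranking of the arms, a single underestimated arm can move every player, and each player must guard against that.

We resolve this with a very sparse sequence of slots in which all players select the *same* arm. These collisions carry no signal, but they give everyone identical data. The resulting seating plan is usually right, and it is common to all players even when it is wrong. A player leaves its seat only if its own arm drops out of the best $M$.

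The policy follows a deterministic calendar and needs neither the horizon nor a gap. Under the assumptions of Sec. II, it attains the optimal constant at every regular instance (Theorems 2 and 3). The worst-case price of decentralization is the harmonic number $H_{\min\{M,N-M\}}$, where $H_k=1+\frac12+\dots+\frac1k$ (Theorem 1). In particular, decentralization does not change the constant when $N=M+1$.

### C. Extensions to Variations of the Problem

Both [3] and [4] obtain fairness by rotating the players over the best arms throughout the horizon. We show that this costs at least $M$ times the centralized constant. Equal average rewards can be much cheaper, and Theorem 4 gives their exact cost at regular instances. Theorem 5 gives the exact constant for teams that share observations internally. Theorem 6 shows what changes when colliding players observe independent samples.

### D. Related Work

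Lower bounds above the centralized constant were derived for restricted classes of policies in [3] and [5]. Besson and Kaufmann [6] proposed a lower bound of $M$ times the centralized constant. Boursier and Perchet [7] showed that such bounds fail when collisions are observable, because collisions can then carry messages. Wang et al. [8] attained the centralized constant in that way. Signaling is also possible when a collision is seen as a zero reward [9].

Without any collision information, Boursier and Perchet [10] attained $M$ times the centralized constant. The survey [11, Sec. 4.3] reports this value as optimal for such algorithms. Our results show that it is not optimal among all uniformly good policies. For independent observations, [12] and [13] study minimax and gap-dependent rates, up to factors polynomial in $N$ and $\log T$.

Several of our tools are borrowed.

- The change of measure is that of [1], and exploring at the expense of the $M$th best arm goes back to [2].
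- The nonparametric information number is due to Burnetas and Katehakis [14]. For single-player optimality, see [15] on heavy tails and [16] on general families.
- Following an estimated linear program until a test is passed is the method of [17] and [18]. The smoothing of our test follows Zeitouni and Gutman [19].
- Coordination through common information is a principle of decentralized control [20]. It has been used in bandits where all players receive one shared reward [21].

## II. The Decentralized MAB

The states $X_n(t)$ of arm $n$ are i.i.d. with distribution $F_n$ and mean $\theta_n=\theta(F_n)$, independently across arms. The instance $\mathcal F=(F_1,\dots,F_N)$ is unknown. Each $F_n$ belongs to a known family $\mathcal P$ that satisfies the following assumption throughout.

**Assumption.** The family $\mathcal P$ is a weakly closed set of distributions on $\mathbb R$ with nonnegative means, and $\sup_{G\in\mathcal P}\mathbb E_G|X-\theta(G)|^p<\infty$ for some $p>1$.

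At time $t$, player $m\in\{1,\dots,M\}$ selects arm $a_m(t)$ and observes $X_{a_m(t)}(t)$ and nothing else. Its choice may depend on its own past observations and on a random seed. The seed is independent of the arms and may be shared.

Given the past and the current choices, an arm selected by one player yields expected reward $\theta_n$. An arm selected by several players yields a total expected reward in $[0,\theta_n]$. This includes both collision models of [3].

When analyzing a fixed instance, we number the arms so that $\theta_1\ge\dots\ge\theta_N$. Arms $n>M$ are called *bad*, and $\Delta_n=\theta_M-\theta_n$. The regret $R_T(\mathcal F)$ is $T(\theta_1+\dots+\theta_M)$ minus the expected total reward up to time $T$. A policy is *uniformly good* if $R_T(\mathcal F)=o(T^a)$ for all $a>0$ and all $\mathcal F\in\mathcal P^N$.

With $D$ denoting Kullback–Leibler divergence, let
$$I(F,x)=\inf\{D(F\|G):G\in\mathcal P,\ \theta(G)\ge x\}.$$

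**Definition 1.** An instance is *regular* if $\theta_1>\dots>\theta_{M+1}$ and, for all $r\le M<n$, the value $I(F_n,\theta_r)$ is finite and is unchanged when the constraint $\theta(G)\ge\theta_r$ is made strict.

In the following families, the condition on $I$ holds as soon as $\mathcal P$ contains a distribution $G'$ with mean above $\theta_1$:

- Bernoulli distributions, Poisson distributions with mean in $[0,b]$, and Gaussian or Laplace distributions with known scale and nonnegative mean;
- all distributions on $[0,1]$;
- all distributions with nonnegative mean and $\mathbb E|X|^p\le u$.

For the first group this follows from continuity of $D$ in the parameter. The other two families are convex, and $D(F\|(1-\lambda)G+\lambda G')\le D(F\|G)-\log(1-\lambda)$. Letting $\lambda\to0$ gives the equality, and taking $G=F$ with $\lambda$ near one gives finiteness.

**Lemma 1.** Every sequence in $\mathcal P$ has a subsequence along which either (a) the distributions and their means converge to some $G\in\mathcal P$ and $\theta(G)$, or (b) the mass of every bounded set tends to zero. Moreover, $I(F,x)>0$ for $F\in\mathcal P$ and $x>\theta(F)$.

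*Proof.* If the means have a bounded subsequence, its $p$th moments are bounded. It is then tight and uniformly integrable, which gives (a). Otherwise the means tend to infinity, and Markov's inequality gives (b).

If $I(F,x)=0$, Pinsker's inequality gives $G_i\in\mathcal P$ with $\theta(G_i)\ge x$ and $G_i\to F$ in total variation. Only (a) is then possible, so $\theta(F)\ge x$. ∎

## III. The Optimal Regret Constant

### A. The Constant and the Harmonic Bound

Fix a regular instance and a rank $r\le M$, and put $q=M+1-r$. Define
$$C_r=\min\Big\{\sum_{n>M}\Delta_nv_n:\ v\ge0,\ \ \sum_{n\in Y}v_nI(F_n,\theta_r)\ge1\text{ for every set }Y\text{ of }q\text{ bad arms}\Big\},\tag{1}$$
and
$$C(\mathcal F)=C_1+\dots+C_M .$$
The last term, $C_M=\sum_{n>M}\Delta_n/I(F_n,\theta_M)$, is the centralized constant. If $q>N-M$, there is no set $Y$ and $C_r=0$.

**Theorem 1.** For a regular instance and $q=M+1-r\le N-M$,
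$$C_r=\min_{Z\subset\{M+1,\dots,N\},\ |Z|<q}\ \frac1{q-|Z|}\sum_{n>M,\ n\notin Z}\frac{\Delta_n}{I(F_n,\theta_r)}.\tag{2}$$
For all ranks, $C_1\le\dots\le C_M$ and $C_r\le C_M/(M+1-r)$. Consequently,
$$C_M\le C(\mathcal F)\le H_{\min\{M,N-M\}}\,C_M .$$
For Gaussian arms and any $M<N$, the harmonic factor cannot be reduced.

*Proof.* Write $I_n=I(F_n,\theta_r)$, and let $V$ be the right side of (2). For $|Z|<q$, the vector
$$v_n=\frac{\mathbf 1\{n\notin Z\}}{(q-|Z|)I_n}\tag{3}$$
is feasible, so $C_r\le V$.

Conversely, let $v$ be feasible and put $Z_s=\{n>M:v_nI_n\le s\}$. Then
$$\sum_n\Delta_nv_n=\int_0^\infty\sum_{n>M,\ n\notin Z_s}\frac{\Delta_n}{I_n}\,ds\ \ge\ V\int_0^\infty(q-|Z_s|)^+\,ds .$$
The last integral is the sum of the $q$ smallest values of $v_nI_n$, which is at least one. This proves (2).

The function $I(F,x)$ is nondecreasing in $x$. A vector feasible for rank $r$ is therefore feasible for rank $r-1$, and the choice $Z=\emptyset$ gives $C_r\le C_M/q$. Summing over $q\le\min\{M,N-M\}$ gives the harmonic bound.

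For sharpness, take unit-variance Gaussian arms with all bad means zero and $\theta_r=1+(M-r)\epsilon$. Then (2) gives $C_r=2(N-M)/(q\theta_r^2)$ for $q\le N-M$. Let $\epsilon\to0$. ∎

For example, take two players and unit-variance Gaussian arms with means $4,3,2,1$. Then $C_2=3$ and $C_1=4/9$, so $C(\mathcal F)=31/9$, compared with $MC_M=6$. The player on the best arm spends its whole exploration budget on the worst arm.

### B. The Lower Bound

Let $\tau_{m,n}$ be the number of times that player $m$ selects arm $n$ up to time $T$, and let $W_m=\sum_{n>M}\Delta_n\tau_{m,n}$. Let $B_T$ count the slots in which the set of selected arms is not $\{1,\dots,M\}$. Whenever $\theta_M>\theta_{M+1}$,
$$R_T\ge\mathbb E\sum_mW_m,\qquad R_T\ge\Delta_{M+1}\,\mathbb EB_T.\tag{4}$$
Indeed, if $s$ players select bad arms, the others earn at most $\theta_1+\dots+\theta_{M-s}$. If no player selects a bad arm and a good arm is vacant, the loss is at least $\theta_M\ge\Delta_{M+1}$.

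The next lemma says that any player who uses arm $r$ for a positive fraction of the time must pay $C_r\log T$.

**Lemma 2.** Let the policy be uniformly good and $\mathcal F$ regular. For every player $m$, rank $r\le M$ and $\epsilon,\eta\in(0,1)$,
$$\Pr\nolimits_{\mathcal F}\big(\tau_{m,r}\ge\eta T,\ \ W_m<(1-\epsilon)C_r\log T\big)\to0 .$$

*Proof.* We may assume $q=M+1-r\le N-M$. By regularity, for each bad arm there is $G_n\in\mathcal P$ with $\theta(G_n)>\theta_r$ and
$$0<D_n:=D(F_n\|G_n)\le(1+\epsilon)I(F_n,\theta_r).$$

On the event in the lemma, the vector $v_n=\tau_{m,n}/((1-\epsilon)\log T)$ costs less than $C_r$, so it is infeasible in (1). Hence, for some set $Y$ of $q$ bad arms, the event
$$E_Y=\Big\{\tau_{m,r}\ge\eta T,\ \ \sum_{n\in Y}\tau_{m,n}D_n\le(1-\epsilon^2)\log T\Big\}$$
occurs. It suffices to show that $\Pr_{\mathcal F}(E_Y)\to0$ for each $Y$.

Let $\mathcal G$ be obtained from $\mathcal F$ by replacing $F_n$ with $G_n$ for $n\in Y$. Under $\mathcal G$, exactly $(r-1)+q=M$ arms have means above $\theta_r$, so arm $r$ is bad. By (4) and Markov's inequality, $\Pr_{\mathcal G}(E_Y)\le T^{-1+o(1)}$.

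The event $E_Y$ is determined by the seed and the observations of player $m$. The other players do not affect these observations. Their log-likelihood ratio $\Lambda$ between $\mathcal F$ and $\mathcal G$ is therefore the sum of $\log(dF_n/dG_n)$ over this player's samples from arms in $Y$.

On $E_Y$ there are $O(\log T)$ such samples. The strong law of large numbers, applied to the maximal deviation of the partial sums for each arm, gives
$$\Pr\nolimits_{\mathcal F}\big(E_Y,\ \Lambda>(1-\epsilon^2/2)\log T\big)\to0 .$$
A change of measure gives
$$\Pr\nolimits_{\mathcal F}\big(E_Y,\ \Lambda\le(1-\epsilon^2/2)\log T\big)\le T^{1-\epsilon^2/2}\Pr\nolimits_{\mathcal G}(E_Y)\to0 .\qquad∎$$

**Theorem 2.** Every uniformly good policy satisfies, at every regular instance,
$$\liminf_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\ge C(\mathcal F).$$

*Proof.* Take $\eta=1/(4M^2)$. With probability tending to one, $B_T\le T/2$ and none of the events in Lemma 2 occurs. The pairs $(m,r)$ with $r\le M$ and $\tau_{m,r}<\eta T$ appear in at most $T/4$ slots.

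Hence there is a slot in which the players occupy the arms $1,\dots,M$ and each player is on an arm that it selects at least $\eta T$ times. Applying Lemma 2 to these $M$ pairs gives $\sum_mW_m\ge(1-\epsilon)C(\mathcal F)\log T$. Use (4) and let $\epsilon\to0$. ∎

### C. Estimation under Light and Heavy Tails

The policy runs in epochs $\ell=1,2,\dots$. Set
$$\delta_\ell=1/\log(\ell+2),\qquad d_\ell=\lceil\ell^{1/20}\rceil .$$
Let $Q_\ell$ round a real number to the nearest point of the grid $\{i/d_\ell:|i|\le d_\ell^2\}$. Write $Q_\ell F$ for the image of $F$ under this map.

For a list of samples from $F$, let $\hat\mu$ be the empirical distribution of the rounded samples, and let $\hat\theta$ be its mean. Call the list *$\ell$-accurate* if
$$\|\hat\mu-Q_\ell F\|_1\le\delta_\ell\quad\text{and}\quad|\hat\theta-\theta(F)|\le\delta_\ell .$$

**Lemma 3.** Fix $F\in\mathcal P$ and an i.i.d. sequence drawn from $F$. For all large $\ell$ and all $s_0\ge\lfloor\sqrt\ell\rfloor$, the probability that some initial segment of length at least $s_0$ is not $\ell$-accurate is at most $(1+\ell^{1/4})\exp(-s_0\ell^{-1/4})$.

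*Proof.* The bias due to rounding is at most $1/d_\ell+d_\ell^{1-p}\mathbb E_F|X|^p$, which is eventually below $\delta_\ell/2$. Apply Hoeffding's inequality to every subset of the grid and to the rounded mean. A segment of length $s$ is then inaccurate with probability at most
$$2^{2d_\ell^2+1}e^{-s\delta_\ell^2/2}+2e^{-s\delta_\ell^2/(8d_\ell^2)} .$$
For large $\ell$ and all $s\ge\lfloor\sqrt\ell\rfloor$, this is at most $\exp(-s\ell^{-1/4})$. Sum over $s\ge s_0$. ∎

We estimate $I(F,x)$ by
$$J_\ell(\hat\mu,x)=\min\Big\{\ell,\ \inf\big\{D(\mu\|Q_\ell G):\ \|\mu-\hat\mu\|_1\le\delta_\ell,\ G\in\mathcal P,\ \theta(G)\ge x\big\}\Big\},$$
where $\mu$ ranges over distributions on the grid.

**Lemma 4.** Fix $F\in\mathcal P$ and $x$. If $\|\hat\mu-Q_\ell F\|_1\le\delta_\ell$ and $x'\in[x-2\delta_\ell,x]$, then $J_\ell(\hat\mu,x')\le I(F,x)$. As $\ell\to\infty$, $J_\ell(\hat\mu,x')$ tends to $I(F,x)\in[0,\infty]$ uniformly over such $\hat\mu$ and $x'$.

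*Proof.* For the inequality, choose $\mu=Q_\ell F$ and use the data-processing inequality.

For the convergence, suppose that along some sequence of epochs and admissible arguments the values tend to a finite limit $j$. We must show that $j\ge I(F,x)$. Choose $(\mu_\ell,G_\ell)$ in the infimum with $D(\mu_\ell\|Q_\ell G_\ell)\to j$.

We use the Donsker–Varadhan formula [22, Sec. 6.2]:
$$D(F\|G)=\sup_g\Big\{\int g\,dF-\log\int e^g\,dG\Big\},$$
where $g$ is bounded and continuous. By dominated convergence, compactly supported $g$ suffice. For such $g$, we have $g\circ Q_\ell\to g$ uniformly. Also $\|\mu_\ell-Q_\ell F\|_1\le2\delta_\ell$. Hence
$$D(\mu_\ell\|Q_\ell G_\ell)\ge\int g\,dF-\log\int e^g\,dG_\ell-o(1).$$

Pass to a subsequence as in Lemma 1. In case (b) we would get $j\ge\int g\,dF$ for every $g$, which is impossible. In case (a), $G_\ell\to G\in\mathcal P$ with $\theta(G)\ge x$. Taking the supremum over $g$ gives $j\ge D(F\|G)\ge I(F,x)$. ∎

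### D. The General Structure of the Policy

In each epoch the players compute a common list $b_1,\dots,b_M$ of arms. Player $m$ has a *guard rank* $r_m$. In each exploitation slot it also has a *home arm* $h_m\in\{b_1,\dots,b_{r_m}\}$, and the home arms are distinct. Guard ranks and home arms depend only on the common samples and the time. The basic policy $\pi^*$ uses
$$r_m=m,\qquad h_m=b_m .$$
Other choices appear in Sec. IV.

For a set $S$ of $M$ arms, define an assignment $\phi(h,S)$ of the players onto $S$. A player whose home arm lies in $S$ receives that arm. The remaining players receive the remaining arms of $S$, both taken in increasing order.

Each player keeps a *record* of samples for each arm $n$. We write $s_n$ for its length and $\hat\mu_n,\hat\theta_n$ for its statistics in the current epoch. The player also keeps a real *quota* $u_n$, initially zero. Records and quotas persist across epochs.

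A player with guard rank $r$ sets
$$x=\hat\theta_{b_r}-\delta_\ell,\qquad J_n=J_\ell(\hat\mu_n,x).$$
Its *test* is passed when both of the following hold:
$$\hat\theta_{b_j}\ge\hat\theta_{b_r}+3\delta_\ell\quad\text{for all }j<r,\tag{5}$$
$$\sum_{n\in Y}s_nJ_n\ge\ell+\sqrt\ell\quad\text{for every set }Y\text{ of }M\text{ arms with }b_r\notin Y.\tag{6}$$
The policy is given in Fig. 1.

> **Epoch $\ell$**
>
> **1. Common exploration.** If $\ell$ is a perfect square, all players select arms $1,\dots,N$ together, one slot each, and record the samples. In every epoch, the arms are ranked by the rounded means of the $\lfloor\sqrt\ell\rfloor$ common samples, with ties broken by index. The first $M$ are $b_1,\dots,b_M$. The other arms are called *outside* arms.
>
> **2. Private exploration.** There are $(3N+1)\ell^2$ rounds of $M$ slots. In each round the players rotate over $b_1,\dots,b_M$ with distinct offsets. All samples from the first $\ell^2$ rounds are recorded.
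>
> In each later round, a player may use its turn on $b_M$ to *probe* an outside arm instead. In these rounds only probes are recorded. To *raise the quotas by $v$* means to add $v_n$ to $u_n$ for each outside arm $n$ and then probe that arm until $s_n\ge u_n$. Each player proceeds as follows.
>
> - (a) Solve (1) for the guard rank, over the outside arms, with costs $(\hat\theta_{b_M}-\hat\theta_n)^+$ and information numbers $\max\{J_n,1/\ell\}$. Take a solution $v$ of the form (3), or $v=0$ if there are no constraints.
> - (b) While the test fails, raise the quotas by $v$, at most $2\ell$ times.
> - (c) If the test is now passed, the player is *certified*. Otherwise it is uncertified. It then raises every outside quota by $\ell^2$ and lets $\hat S$ be the $M$ arms with the largest values of $\hat\theta_n-3n\delta_\ell$.
>
> **3. Exploitation.** For $\lceil e^\ell\rceil$ slots, a certified player selects its home arm. An uncertified player selects the arm assigned to it by $\phi(h,\hat S)$.

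*Fig. 1. Deterministic sequencing with common exploration.*

Since $v_n\le\ell$, a quota grows by at most $3\ell^2$ in epoch $\ell$. The probes therefore fit in the available rounds. There are no collisions in private exploration, since only one player is scheduled on $b_M$ in each slot.

The first $\ell$ epochs contain $O(\ell^3)$ exploration slots, and time $T$ lies in an epoch $\ell\le1+\log T$. Whether a sample is recorded is decided before it is seen. Thus the records of any one player are initial segments of independent i.i.d. sequences, one for each arm.

### E. Regret Analysis

We first show that exploitation is reliable whether or not the common list is correct.

**Lemma 5.** Let $\mathcal F\in\mathcal P^N$ be arbitrary. For all large $\ell$, with probability at least $1-e^{-\ell-\sqrt\ell/2}$, the players follow $\phi(h,S^*)$ throughout the exploitation phase of epoch $\ell$. Here $S^*$ is the set of the $M$ best arms, with ties resolved in favor of the smaller public index. In particular, the total exploitation regret is bounded.

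*Proof.* In this proof the arms carry their public indices. For each player, consider two events.

- (i) Every initial segment of length at least $\ell^2$ of each of its sample sequences is $\ell$-accurate.
- (ii) For all record lengths $s_1,\dots,s_N$ possible in epoch $\ell$, the corresponding segments satisfy $\sum_ns_nD(\hat\mu_n\|Q_\ell F_n)<\ell+\sqrt\ell$.

By Lemma 3, (i) fails with probability at most $N(1+\ell^{1/4})e^{-\ell^{7/4}}$.

For (ii) we use the method of types [22, Sec. 2.1]. For given lengths, a given tuple of empirical distributions has probability at most $\exp(-\sum_ns_nD(\hat\mu_n\|Q_\ell F_n))$. The lengths and distributions are specified by $N(2d_\ell^2+1)$ counts, each of size $O(\ell^3)$. So (ii) fails with probability at most
$$\exp\big(-\ell-\sqrt\ell+O(\ell^{1/10}\log\ell)\big).$$

Suppose that both events hold for every player, and that $\ell$ is large.

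An uncertified player has at least $\ell^2$ samples of every arm. By (i), the values $\hat\theta_n-3n\delta_\ell$ order unequal means correctly and order equal means by index. Thus $\hat S=S^*$.

Now consider a certified player with guard rank $r$. By (i), $x\le\theta_{b_r}$. If $b_r\notin S^*$, then every $n\in S^*$ has $\theta_n\ge x$, and hence $J_n\le D(\hat\mu_n\|Q_\ell F_n)$. Condition (6) with $Y=S^*$ would then contradict (ii). So $b_r\in S^*$.

By (5) and (i), the arms $b_1,\dots,b_{r-1}$ have larger means than $b_r$, so they also lie in $S^*$. The player's home arm is therefore in $S^*$, and it is the arm that $\phi(h,S^*)$ assigns to that player.

The last claim follows from $\sum_\ell\lceil e^\ell\rceil e^{-\ell-\sqrt\ell/2}<\infty$. ∎

**Lemma 6.** Let $\mathcal F$ be regular. Suppose that the guard ranks take fixed values $r_1,\dots,r_M$ in every sufficiently late epoch $\ell$ in which the common samples are $\ell$-accurate. Then
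$$\limsup_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\le\sum_mC_{r_m}.$$

*Proof.* There are $(M+1)N$ sample sequences: the common ones and those of the players. Let $L$ be the smallest integer such that, for all $\ell\ge L$, all their initial segments of length at least $\lfloor\sqrt\ell\rfloor$ are $\ell$-accurate. By Lemma 3, $\mathbb EL^3<\infty$.

Fix $\epsilon\in(0,1/4)$. By Lemmas 1 and 4, there is a deterministic $\ell_1\ge4$ such that the following statements hold throughout every epoch $\ell\ge L':=\max\{L,\ell_1\}$, from step 2(a) on. The common list is $b_j=j$, and the guard ranks have their fixed values. Moreover, for a player with guard rank $r$, writing $I_n=I(F_n,\theta_r)$:

- condition (5) holds;
- for $r<n\le M$, we have $s_nJ_n\ge\ell^2J_n\ge\ell+\sqrt\ell$;
- for $n>M$, we have $1/\ell\le(1-\epsilon)I_n\le J_n\le I_n$, and the estimated cost is within $\epsilon\Delta_n$ of $\Delta_n$.

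Since $J_n\le I_n$, the vector $v$ computed in such an epoch is feasible in the true program (1). A true optimizer divided by $1-\epsilon$ is feasible in the estimated program. Therefore
$$\sum_{n>M}\Delta_nv_n\le\frac{1+\epsilon}{(1-\epsilon)^2}\,C_r.\tag{7}$$

Let $k$ count the raises that the player has made in step 2(b) since the start of epoch $L'$. Consider a set $Y$ in (6). If it contains an arm $n$ with $r<n\le M$, its inequality holds. Otherwise it contains at least $M+1-r$ bad arms. Feasibility of each of the $k$ added vectors then gives
$$\sum_{n\in Y}s_nJ_n\ge(1-\epsilon)\sum_{n\in Y,\ n>M}u_nI_n\ge(1-\epsilon)k .$$

The test is thus passed whenever $(1-\epsilon)k\ge\ell+\sqrt\ell$. This holds after at most $2\ell$ raises, so the player is certified in every epoch $\ell\ge L'$. Raises are made only while the test fails. Hence, at the end of epoch $\ell$,
$$k\le\frac{\ell+\sqrt\ell}{1-\epsilon}+1 .$$

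Before epoch $L'$, each quota is at most $L'^3$. The total number of probes of arm $n$ is at most $\lceil u_n\rceil$. From epoch $L'$ on, a private exploration slot loses $\Delta_n$ if it contains a probe of arm $n$, and it loses nothing otherwise. By (7), the loss from this player's probes in epochs $L',\dots,\ell$ is at most
$$\frac{1+\epsilon}{(1-\epsilon)^3}\,C_r(\ell+\sqrt\ell)+O(L'^3).$$

Earlier private exploration takes $O(L'^3)$ slots, and common exploration takes at most $N\sqrt\ell$ slots. The exploitation regret is bounded by Lemma 5. Sum over the players, take expectations, use $\ell\le1+\log T$, and let $\epsilon\to0$. ∎

**Theorem 3.** The deterministic policy $\pi^*$ depends only on $N$, $M$ and $\mathcal P$. It has regret $O(\log^3T)$ at every instance in $\mathcal P^N$, so it is uniformly good. At every regular instance,
$$\lim_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}=C(\mathcal F),$$
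and no uniformly good policy has a smaller constant.

*Proof.* The first bound follows from Lemma 5 and the number of exploration slots. Lemma 6 with $r_m=m$ gives the upper limit, and Theorem 2 gives the rest. ∎

## IV. Variations of the Decentralized MAB

### A. Equal Average Rewards

Let $\bar\theta=(\theta_1+\dots+\theta_M)/M$ and $\rho_m(T)=T^{-1}\sum_{t\le T}\theta_{a_m(t)}$. Call a policy *fair* if $\rho_m(T)\to\bar\theta$ in probability, for every player and every regular instance.

Round-robin sharing of the best arms is fair. However, it places every player on arm $M$ for a positive fraction of the time. By Lemma 2, its constant is at least $MC_M$. A better arrangement confines the weakest good arms to a few players and compensates those players with the strongest arms.

Fix a regular instance. For $0\le k<M$ and $w\in[M-k,M]$, define
$$A_k(w)=\frac1{M-k}\int_{w-(M-k)}^{w}\theta_{\lceil y\rceil}\,dy .$$
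For $k\ge1$, this function is continuous and decreasing, with slope bounded away from zero, and $A_k(M-k)>\bar\theta>A_k(M)$. Let $w_k$ be the unique solution of $A_k(w_k)=\bar\theta$, and let $w_0=M$.

The window $V_k=(w_k-(M-k),\,w_k]$ has average $\bar\theta$. For $k\le M-2$, deleting its last unit interval raises the average, and deleting its first lowers it. Hence
$$w_k-1<w_{k+1}<w_k,\tag{8}$$
so the windows are nested. Put $V_M=\emptyset$.

**Theorem 4.** At every regular instance, each fair, uniformly good policy has
$$\liminf_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\ge C^{\rm fair}(\mathcal F):=\sum_{k=0}^{M-1}C_{\lceil w_k\rceil}.$$
One deterministic, fair, uniformly good policy attains this constant at all regular instances.

*Proof.* *Lower bound.* Fix $\epsilon$ and a small $\eta>0$. With probability tending to one, $B_T\le\eta T$, every $\rho_m(T)$ is at most $\bar\theta+\eta$, and none of the events in Lemma 2 occurs. Work on this event. Fix $k$ and put $r=\lceil w_k\rceil$.

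We claim that at least $k+1$ players each select some arm in $\{r,\dots,M\}$ at least $\eta T$ times. Otherwise, some $M-k$ players occupy distinct arms in $\{1,\dots,r-1\}$ in all but $(M^2+1)\eta T$ slots. This forces $r-1\ge M-k$, and the average of their values $\rho_m(T)$ is at least
$$\big(1-(M^2+1)\eta\big)A_k(r-1).$$
Since $r-1<w_k$, we have $A_k(r-1)>\bar\theta$. For small $\eta$ this is a contradiction.

By Lemma 2 and the monotonicity of $C_r$, the $(k+1)$st largest $W_m$ is at least $(1-\epsilon)C_{\lceil w_k\rceil}\log T$. Sum over $k$ and use (4).

*The policy.* In epoch $\ell$, compute $\hat w_k$ from the common estimates of the means of $b_1,\dots,b_M$. Set $\tilde w_0=M$ and $\tilde w_k=\hat w_k-\sqrt{\delta_\ell}$ for $k\ge1$. Let $\tilde V_k$ be the corresponding windows. If the estimates have ties or these windows are not nested, use $\tilde w_k=M-k$ instead. Give player $k+1$ the guard rank $\lceil\tilde w_k\rceil$.

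In exploitation slot $t$, let $\xi=(t\bmod\ell)/\ell$. The window $\tilde V_k$ contains exactly $M-k$ points of $\xi+\mathbb Z$. So $\tilde V_k\setminus\tilde V_{k+1}$ contains exactly one such point $y$. Give player $k+1$ the home arm $b_{\lceil y\rceil}$. These home arms are distinct and respect the guard ranks. By Lemma 5, the policy is uniformly good.

At a regular instance with accurate common samples, the bound on the slope of $A_k$ gives $\hat w_k=w_k+O(\delta_\ell)$. Hence $\tilde w_k$ tends to $w_k$ from below for $k\ge1$. For large $\ell$, the windows are nested by (8), and $\lceil\tilde w_k\rceil=\lceil w_k\rceil$. Lemma 6 now gives the constant.

It remains to check fairness. By Lemmas 3 and 5 and the Borel–Cantelli lemma, almost surely in all late epochs the common samples are accurate and every player exploits its home arm. Over $\ell$ consecutive exploitation slots, the average mean of the arms selected by player $k+1$ is then a Riemann sum that tends to
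$$\int_{V_k\setminus V_{k+1}}\theta_{\lceil y\rceil}\,dy=\bar\theta .$$
Exploration slots and incomplete periods number $O(\log^3T)$. Therefore $\rho_m(T)\to\bar\theta$ almost surely. ∎

For $M\ge2$, we have $C^{\rm fair}=MC_M$ exactly when $w_{M-1}>M-1$, that is, when $\theta_{M-1}>\bar\theta$. This identifies the regular instances at which fairness forces the factor $M$. If instead the best $M$ means are evenly spaced, then $w_k=M-k/2$ and $C^{\rm fair}\le2H_{\lceil M/2\rceil}C_M$.

### B. Communication within Teams

Suppose that the players form $K$ teams of sizes $g_1\ge\dots\ge g_K$. Members of a team share all observations. There is no communication between teams.

**Theorem 5.** At every regular instance, the optimal constant among uniformly good policies is
$$\sum_{k=1}^KC_{M-g_1-\dots-g_{k-1}},$$
and one deterministic policy attains it at all regular instances.

*Proof.* For the lower bound, treat each team as one observer. Let $\tau_{k,n}$ count the slots in which some member of team $k$ selects arm $n$. Then (4) and the proof of Lemma 2 hold with teams in place of players.

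As in Theorem 2, with probability tending to one there is a slot in which the good arms are all occupied, each by a team that selects it at least $\eta T$ times. List the largest rank held by each team in that slot as $r_{(1)}>\dots>r_{(K)}$. All ranks greater than $r_{(k)}$ are held by $k-1$ teams, so $r_{(k)}\ge M-g_1-\dots-g_{k-1}$. Lemma 2 and monotonicity give the bound.

For the policy, number the players so that team $k$ consists of consecutive players ending at $m_k=M-g_1-\dots-g_{k-1}$. Use $h_m=b_m$. In team $k$, only player $m_k$ performs steps 2(a)–(c), with guard rank $m_k$. Its teammates adopt its certification or its set $\hat S$.

Their home arms lie in $\{b_1,\dots,b_{m_k}\}$, so the proof of Lemma 5 applies to them. The proof of Lemma 6 gives the constant $\sum_kC_{m_k}$, since no other player probes. ∎

For teams of equal size $g$, Theorem 1 bounds this constant by
$$C_M\sum_{k=0}^{K-1}\frac1{1+kg}\le\Big(1+\frac{1+\log M}{g}\Big)C_M .$$
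Teams much larger than $\log M$ thus have nearly the constant of a central controller.

### C. Independent Observations

Finally, suppose that players on the same arm observe independent samples, as in [13].

**Theorem 6.** With independent observations, $C(\mathcal F)$ is still the smallest constant attainable by a uniformly good policy at any one prescribed regular instance. However, for $M=2$, $N=3$ and Bernoulli arms, no uniformly good policy attains it at all regular instances.

*Proof.* The change of measure in Lemma 2 involves only one player, so Theorem 2 still holds. To attain the bound at a prescribed instance, run $\pi^*$ with $b_1,\dots,b_M$ fixed to the ranking of that instance. Lemma 5 needs only that the list be common, and the proof of Lemma 6 needs only that it be correct.

For the second claim, suppose that a uniformly good policy attains $C(\mathcal F)=C_2$ at all regular instances. We use only instances with distinct means in $[0.1,0.9]$.

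Let $U$ be an independent uniform time in $\{1,\dots,T\}$, and let $\Omega$ consist of $U$ and the seed. Given $\Omega$, the two players act independently. Say that player $m$ *holds* arm $n$ under $\mathcal F$ if
$$\Pr\nolimits_{\mathcal F}(a_m(U)=n\mid\Omega)\ge3/4 .$$

By (4), the players occupy the two best arms at time $U$ with probability tending to one. If $\alpha,\beta$ are their conditional probabilities of selecting the best arm, then $\alpha(1-\beta)+\beta(1-\alpha)\to1$ in probability. Thus, with probability tending to one over $\Omega$, the two best arms are held by different players.

For every $\eta>0$, we have $\Pr(a_m(U)=n,\ \tau_{m,n}<\eta T)\le\eta$. By Lemma 2, the player on the second best arm at time $U$ therefore has $W_m\ge(1-o(1))C_2\log T$ with probability tending to one. But $\mathbb E(W_1+W_2)\le(1+o(1))C_2\log T$. So the player on the best arm selects the worst arm $o(\log T)$ times, in probability.

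Write $\mathcal F\to\mathcal G$ if $\mathcal G$ changes only the worst arm of $\mathcal F$. Let $n$ be the best arm of $\mathcal F$, and let $m$ be its holder. With probability tending to one over $\Omega$, the following event has conditional $\mathcal F$-probability at least $1/2$: player $m$ selects $n$ at time $U$ and samples the changed arm at most $0.1\log T$ times. Each such sample changes the likelihood by a factor of at most $9$. Hence
$$\Pr\nolimits_{\mathcal G}(a_m(U)=n\mid\Omega)\ge\tfrac12T^{-1/2}.$$

Arm $n$ is among the two best arms of $\mathcal G$. If the other player held it under $\mathcal G$, the conditional collision probability would be at least $\frac38T^{-1/2}$. By (4), the unconditional collision probability at time $U$ is at most $T^{-1+o(1)}$. So, with probability tending to one, the best arm of $\mathcal F$ has the same holder under $\mathcal F$ and $\mathcal G$.

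Now list the means in tenths and consider the two paths
$$(4,2,1)\to(4,2,6)\to(4,5,6),$$
$$(4,2,1)\to(4,2,3)\to(4,5,3)\to(4,5,6).$$
For large $T$, some value of $\Omega$ satisfies the conclusions above for all five instances and all five arrows. Say that player 1 holds the first arm at $(4,2,1)$.

Along the first path, player 2 holds the third arm at $(4,2,6)$, and hence at $(4,5,6)$. Along the second path, player 2 holds the second arm at $(4,5,3)$, and hence at $(4,5,6)$. A player cannot hold two arms, so this is a contradiction. ∎

## V. Conclusion

With common arm states and unobservable collisions, each good arm $r$ of a regular instance carries a learning cost $C_r$, paid by any player who relies on it. Adding these costs gives the optimal regret constant. The same costs determine the optimal constants under equal average rewards and under communication within teams. Players who cannot signal lose at most a harmonic factor against a central controller, and $O(\sqrt{\log T})$ scheduled collisions supply the coordination they need.

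These results are asymptotic. The lower-order terms of our policy are large, and we make no claim about short horizons or about the cost of computing $J_\ell$ for a general family. The exact constant at instances with ties among the best arms remains open.
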